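# Sharp orders of mean suboptimality for nominal model predictive control of smooth nonconvex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nominal model predictive control (MPC) is known to lose only $O(\sigma^4)$ against the optimal stochastic policy at noise level $\sigma$, provided that every step of dynamic programming has a unique and nondegenerate minimizer. We determine what remains of this law without that assumption. We consider smooth, coercive, unconstrained problems with finite horizon and bounded independent noise. They satisfy a twist condition, which allows nonconvex state costs, and the nominal problems are solved globally. The suboptimality is still $O(\sigma^4)$ at almost every initial state, but its mean over the initial states can be much larger. For $m$ inputs, we prove that the mean is $O(\sigma^{\min\{4,\,2+m/2\}})$, up to logarithmic factors, for almost every small perturbation of the control weights and the first-step dynamics. The exponent is attained on an open set of problems. Thus the fourth-order law can fail robustly with one, two or three inputs, where the sharp orders are $5/2$, $3$ and $7/2$. Without the perturbation, the best general exponent is $2$.

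**Index Terms:** Optimization, predictive control for nonlinear systems, stochastic optimal control.

## I. Introduction

Nominal model predictive control (MPC) plans as if there were no disturbances and corrects for them by planning again [1]. On a stochastic system it is a form of certainty-equivalent control (CEC). Its excess expected cost over the optimal feedback policy measures how much any uncertainty-aware scheme could gain.

Messerer, Baumgärtner, Lucia and Diehl [2] proved that this excess is $O(\sigma^4)$ for smooth unconstrained problems, where $\sigma$ scales the noise. The same order was found by Fleming [3] in continuous time and by Mohamed et al. [4] for MPC. The conclusion suggested in [2] is that significant gains require large disturbances or constraints.

These analyses expand a smooth value function. In [2], every step of dynamic programming (DP) is assumed to have a unique nondegenerate minimizer at every state, and [3] works in regions of strong regularity. Global regularity fails as soon as the optimal control jumps between branches, for example when an obstacle can be passed on either side. The irregular states form a null set, but the constant in $O(\sigma^4)$ can blow up near them. The pointwise results therefore do not bound the expected loss for a random initial state.

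Other bounds for CEC cover convex constrained programs [5] and partial observations [6]. For nonconvex problems, uncertainty can make it optimal to delay a choice between alternatives [7], [8]. Averaged error estimates for nonsmooth value functions are known from the theory of Hamilton–Jacobi equations [9], [10]. They compare value functions and do not evaluate the nominal policy. To our knowledge, the generic order of the mean loss of this policy has not been determined.

### A. Contribution and outline

We keep the smooth unconstrained setting of [2]. We replace the regularity assumption by coercivity and a twist condition, both of which can be checked on the problem data. For a system with $m$ inputs we obtain the following bounds.

| Suboptimality | Problems | Upper bound |
|---|---|---|
| worst initial state | all | $\sigma$ |
| almost every initial state | all | $\sigma^4$ |
| mean over initial states | all | $\sigma^2$ |
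| mean over initial states | all fully actuated | $\sigma^4$ |
| **mean over initial states** | **almost all** | $\sigma^{\min\{4,\,2+m/2\}}$, up to logarithms |

The last row is the main result (Theorem 3). Here "almost all" refers to a finite-dimensional family of time-varying perturbations of any given problem. The exponents in the first, third and last rows cannot be increased, and those in the first and last rows are attained on an open set of problems (Theorem 4). We also show that if the linearized dynamics are controllable in $\nu$ steps, acting optimally during the first $\nu$ steps restores the fourth order at all initial states (Theorem 2).

The fractional orders come from *forks*: states with two optimal trajectories that share their first control. Near a fork, CEC commits to one branch, whereas a better policy steers between the branches and lets the next disturbance decide. This gains order $\sigma$ when the two costs differ by order $\sigma$ and the two first controls differ by order $\sqrt\sigma$. Such states have volume of order $\sigma^{1+m/2}$. Most of the work lies in showing that no other singularity contributes more.

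Section II defines the problem, Section III proves the upper bounds, Section IV proves the lower bounds, and Section V concludes.

### B. Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm, $|e|_H^2=e^\top He$, and $\mathbf e_i$ for the unit vectors. The symbols $c,C$ denote positive constants that may change from line to line. They may depend on the problem data, including the horizon, but not on $\sigma$ or, unless stated, on the initial state. Throughout, $\sigma>0$ is sufficiently small.

We use the area formula [11] in the form $\operatorname{vol}\Lambda(S)\le\int_S|\det D\Lambda|$, for a $C^1$ map $\Lambda\colon\mathbb R^d\to\mathbb R^d$ and a Borel set $S$.

## II. Stochastic optimal control and suboptimality

### A. The stochastic optimal control problem

Consider the system
$$
x_{k+1}=f_k(x_k,u_k,\sigma w_k),\qquad k=0,\dots,N-1,
$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $N\ge2$. The initial state $x_0=x$ lies in a compact cube $X$. For controls $v=(u_0,\dots,u_{N-1})$ and disturbances $\omega=\sigma(w_0,\dots,w_{N-1})$, the total cost is
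$$
J(v,\omega;x)=\sum_{k=0}^{N-1}L_k(x_k,u_k)+E(x_N).
$$
The optimal value $V_\sigma^\star(x)$ is the minimum of $\mathbb EJ$ over all policies, where $u_k$ may depend on $w_0,\dots,w_{k-1}$. We mostly suppress the argument $x$.

### B. Certainty-equivalent control and nominal MPC

The nominal objective is $F(v)=J(v,0)$, with value $V=\min F$. At each time, CEC computes a *plan*, that is, a global minimizer of the remaining nominal cost from the current state. It then applies the first control of the plan. Ties are broken by an arbitrary Borel rule. This is nominal MPC with a shrinking horizon, as in [2]. We denote its expected cost by $V^{\rm cec}_\sigma$.

We split $v=(u,z)$ into the first control $u$ and the *tail* $z=(u_1,\dots,u_{N-1})$, and define
$$
Q(u)=\min_zF(u,z),\qquad Z_u(\eta)=\{z:F(u,z)\le Q(u)+\eta\}.
$$
We call $G(v)=F(v)-V$ and $G_0(u)=Q(u)-V$ the *gaps* of $v$ and $u$.

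### C. Suboptimality of CEC

Let $Q^{\rm cec}_\sigma(u)$ and $Q^\star_\sigma(u)$ be the expected costs of applying $u$ and continuing with CEC or optimally, respectively. Let $u^0$ be the first control of CEC, and $u^\sigma$ that of an optimal DP policy. The suboptimality and its mean are
$$
\Delta V_\sigma(x)=Q_\sigma^{\rm cec}(u^0)-Q^\star_\sigma(u^\sigma),\qquad
\overline{\Delta V}_\sigma=\frac1{\operatorname{vol}X}\int_X\Delta V_\sigma(x)\,dx .
$$
Upper bounds on the mean carry over to every initial distribution with a bounded density on $X$.

## III. Analysis of suboptimality

**Assumption 1 (Smoothness and coercivity).** The functions $f_k,L_k,E$ are $C^\infty$, with $L_k(x,u)\ge c|u|^2-C$ and $E\ge-C$.

**Assumption 2 (Noise distribution).** The $w_k$ are independent and have zero mean, unit covariance and compact support.

**Assumption 3 (Twist).** Let $\mathcal H_k(x,u,p)=L_k(x,u)+p^\top f_k(x,u,0)$. On every compact set there is a constant $C$ such that
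$$
|u-u'|+|p-p'|\le C\,|\nabla_{(x,u)}\mathcal H_k(x,u,p)-\nabla_{(x,u)}\mathcal H_k(x,u',p')|. \tag{1}
$$

**Remark 1.** Assumption 3 says that the optimality conditions can be solved forward in time. It places no restriction on the number of minimizers. It holds for nominal dynamics $a(x)+Bu$ with invertible $\nabla a$ and stage costs $\ell(x)+u^\top Ru$ with $R\succ0$, whatever $\ell$ and $E$ are. The proofs use (1) on only one compact set.

Comparison with the zero control shows that nearly optimal controls are bounded on bounded sets of states. Start from a cube $X_0$ with $X$ in its interior and go forward in time. We obtain compact sets $X_k$ and a ball $U\subset\mathbb R^m$ with two properties:

- The ball $U$ contains all optimal stochastic controls at states in $X_k$. It also contains all entries of nominal sequences from $X_k$ with gap at most $1$.
- The set $X_{k+1}$ contains the successors of $X_k$ under these optimal controls and under the first entries of these sequences, for all $\sigma\in[0,1]$.

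All constants are taken over compact sets containing the resulting states, controls and costates. The lemmata in Section III-A therefore also apply, uniformly, to the subproblems starting in $X_k$.

### A. Bounds in terms of the nominal problem

For a sequence $v$, the costate $p_k$ is the gradient of the remaining nominal cost with respect to $x_k$, with the controls held fixed. Parts (a) and (c) of the first lemma are inequalities of Glaeser type for nonnegative functions [12].

**Lemma 1.** *Let Assumptions 1 and 3 hold, and let $v,v'\in U^N$.*

*(a) We have $|\nabla F(v)|^2\le CG(v)$, and $G(v+e)\le2G(v)+C|e|^2$ for $|e|\le1$.*

*(b) If $v$ and $v'$ agree before time $k$, then*
$$
|v-v'|\le C|p_k-p_k'|+C|\nabla F(v)-\nabla F(v')|.
$$

*(c) Let $\varphi\ge0$ be smooth, with $\varphi(0)=0$ and $H=\nabla^2\varphi(0)$. For $e$ in a fixed ball of radius at least $1$ around the origin,*
$$
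|D^3\varphi(0)[e,e,e]|\le M|e|_H|e|^2, \tag{2}
$$
$$
\tfrac14|e|_H^2-M|e|^4\le\varphi(e)\le|e|_H^2+M|e|^4, \tag{3}
$$
*where $M$ depends only on the $C^4$ norm of $\varphi$ on the ball.*

*Proof.* (a) A short gradient step lowers $F$ by $c|\nabla F(v)|^2$, and this cannot exceed $G(v)$. The second bound then follows from Taylor's theorem.

(b) We have $(p_j,\nabla_{u_j}F)=\nabla_{(x,u)}\mathcal H_j(x_j,u_j,p_{j+1})$. Denote differences between the two trajectories by $\Delta$. Then (1) gives
$$
|\Delta u_j|+|\Delta p_{j+1}|\le C(|\Delta x_j|+|\Delta p_j|+|\Delta\nabla_{u_j}F|).
$$
Also $|\Delta x_{j+1}|\le C(|\Delta x_j|+|\Delta u_j|)$. The claim follows by induction from $\Delta x_k=0$.

(c) For $|e|=1$ and $0<t\le1$, the inequalities $\varphi(\pm te)\ge0$ give $|D^3\varphi(0)[e,e,e]|\le3|e|_H^2/t+Ct$. Choose $t=c|e|_H$, or let $t\to0$ if $|e|_H=0$. This proves (2) by homogeneity. Taylor's theorem and Young's inequality give (3). ∎

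The next bound depends on how far apart two nearly optimal sequences with the *same first control* can be. For a constant $K_0$, define
$$
\rho=\max\{|z-z'|:\ (u,z),(u,z')\in U^N,\ \ G(u,z),G(u,z')\le K_0\sigma|z-z'|\}.
$$

**Lemma 2.** *Let Assumptions 1 and 2 hold. For a sufficiently large fixed $K_0$,*
$$
V-C\sigma(\sigma+\rho)\le V^\star_\sigma\le V_\sigma^{\rm cec}\le V+C\sigma^2. \tag{4}
$$
*Moreover, the following have gap at most $C\sigma(\sigma+\rho)$:*

1. *the controls $u^0$ and $u^\sigma$;*
2. *every control sequence realized by the optimal policy;*
3. *every sequence formed by the past controls and the current plan, when $u^0$ or $u^\sigma$ is followed by CEC.*

*Proof.* Fix $x_k\in X_k$. Let $F_k(y)$ be the nominal cost of the remaining controls $y$, and let $V_k$ be its minimum. Keeping the nominal plan fixed and using $\mathbb Ew_k=0$ gives
$$
\mathbb EV_{k+1}(f_k(x_k,u_k,\sigma w_k))\le V_{k+1}(f_k(x_k,u_k,0))+C\sigma^2 .
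$$
By backward induction, $V^\star_{\sigma,k}\le V^{\rm cec}_{\sigma,k}\le V_k+C\sigma^2$.

Now let $y$ be the random sequence generated by the optimal policy, and let $\bar y$ be any deterministic sequence with entries in $U$. Expand the cost to first order in the noise. The coefficient of the linear term is Lipschitz in $y$, and the term has zero mean when this coefficient is evaluated at $\bar y$. Hence
$$
V^\star_{\sigma,k}\ge\mathbb E\big[F_k(y)-C_1\sigma|y-\bar y|\big]-C\sigma^2. \tag{5}
$$
By the upper bound on $V^\star_{\sigma,k}$, some realization $y$ satisfies
$$
F_k(y)\le V_k+C_2\sigma(\sigma+|y-\bar y|). \tag{6}
$$
This $y$ begins with the optimal control at $x_k$.

Take $k=0$ and $\bar y=(u^\sigma,\bar z)$, where $\bar z$ minimizes $F(u^\sigma,\cdot)$. Then $G(\bar y)\le G(y)$ for every realization. If $K_0\ge C_1$, the definition of $\rho$ gives $G(y)-C_1\sigma|y-\bar y|\ge-C_1\sigma\rho$, so (5) proves (4). If also $K_0\ge2C_2$, the realization in (6) has $|y-\bar y|\le\max\{\sigma,\rho\}$. Together with $G_0(u^0)=0$, this proves item 1.

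For items 2 and 3, fix a closed-loop realization with first control $u$, and let $z^0$ minimize $F(u,\cdot)$. For $k\ge1$, let $z^k$ consist of the applied controls $u_1,\dots,u_{k-1}$ followed by a sequence $y$. Under CEC, $y$ is the current plan. Under the optimal policy, $y$ is given by (6), with $\bar y$ the remaining part of $z^{k-1}$. In both cases (6) holds, and $z^{N-1}$ is the realized tail.

The state $x_k$ is within $C\sigma$ of the nominal state produced by the same past controls. Replacing one state by the other changes $F_k(y)-F_k(\bar y)$ by at most $C\sigma|y-\bar y|$. Therefore
$$
F(u,z^k)-F(u,z^{k-1})\le C\sigma(\sigma+|z^k-z^{k-1}|).
$$
With $R=\max_k|z^k-z^0|$, summation and item 1 give $G(u,z^k)\le C_3\sigma(\sigma+\rho+R)$ for all $k$. The constant $C_3$ does not depend on $K_0$, so we may take $K_0\ge2C_3$. Then $R>\sigma+\rho$ would contradict the definition of $\rho$. This proves items 2 and 3. ∎

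To improve on (4), we need a fourth-order estimate with explicit dependence on the conditioning of the tail problem. Let $M$ be a constant for which Lemma 1(c) applies to all tail problems at their minimizers. Fix $0<\gamma\le\frac12$ with $M\gamma^2\le\frac18$. We call $u$ **$\lambda$-regular** if
$$
\operatorname{diam}Z_u(\lambda^2)\le\gamma\sqrt\lambda .
$$

**Lemma 3.** *Let Assumptions 1 to 3 hold. There are constants $K,\bar\lambda>0$ with the following property. Suppose that $\rho\le\sigma^{1/3}$, that $K\sigma^{2/3}\le\lambda\le\bar\lambda$, and that $u^0$ and $u^\sigma$ are $\lambda$-regular. Then, with $g=\sigma^2/\lambda^2$,*
$$
Q_\sigma^{\rm cec}(u^\sigma)-Q^\star_\sigma(u^\sigma)\le Cg^2, \tag{7}
$$
$$
\Delta V_\sigma+G_0(u^\sigma)\le Cg\,(g+|u^0-u^\sigma|). \tag{8}
$$

*Proof.* The gaps listed in Lemma 2 are at most $C\sigma^{4/3}\le C\lambda^2/K^2$, which is below $\lambda^2$ for large $K$. Fix $\bar u\in\{u^0,u^\sigma\}$ and a minimizer $\bar z$ of $F(\bar u,\cdot)$. Put $\varphi(e)=F(\bar u,\bar z+e)-Q(\bar u)$ and $H=\nabla^2\varphi(0)$.

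*Step 1: Growth.* Suppose that $H$ had a unit eigenvector $e$ with eigenvalue below $\lambda$. Then (3) would give $\varphi(\pm\gamma\sqrt\lambda e)\le\lambda^2$, contradicting regularity. Thus $H\succeq\lambda I$. If $\varphi(e)\le\lambda^2$, regularity gives $|e|^4\le\gamma^2\lambda|e|^2\le\gamma^2|e|_H^2$. So (3) yields
$$
|e|_H^2\le8\varphi(e)\qquad\text{whenever }\varphi(e)\le\lambda^2. \tag{9}
$$

*Step 2: Rescaling.* Factor $H=T^\top T$ with $T$ lower triangular, and substitute
$$
u=\bar u+\lambda\alpha,\qquad z=\bar z+\lambda T^{-1}\zeta,\qquad\omega=\lambda^{3/2}\xi .
$$
The first $j$ blocks of $z$ and of $\zeta$ determine each other, so causality is preserved. The noise becomes $\xi=sw$, with $s=\sigma\lambda^{-3/2}\le K^{-3/2}$. Define
$$
\hat J(\alpha,\zeta,\xi)=\lambda^{-2}\big[J(u,z,\omega)-Q(\bar u)-\nabla_\omega J(\bar u,\bar z,0)^\top\omega\big].
$$
The last term has zero mean and affects no decision.

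We claim that $\hat J$ is bounded in $C^5$ on $\{|\alpha|,|\zeta|,|\xi|\le1\}$, uniformly in $\lambda$. A derivative in $\alpha$, $\zeta$ or $\xi$ contributes a factor of at most $\lambda$, $\lambda^{1/2}$ or $\lambda^{3/2}$, respectively. These factors compensate $\lambda^{-2}$ except for the derivatives of type $\xi$, $\zeta$, $\zeta\zeta$, $\zeta\zeta\zeta$, $\alpha$ and $\alpha\zeta$. By Taylor's theorem, it suffices to bound these six at the origin.

The first two vanish there, and the third is the identity. For $e=\lambda T^{-1}\zeta$ with $|\zeta|\le1$, we have $|e|_H\le\lambda$ and $|e|^2\le\lambda$. So (2) and polarization bound the fourth. By (3), also $G(\bar u,\bar z+e)\le C\lambda^2$, and Lemma 1(a) gives $|\nabla_\alpha\hat J(0,\zeta,0)|\le C$ for all $|\zeta|\le1$. This bounds the fifth. Since the $\alpha\zeta\zeta$ derivatives are bounded, it also bounds the sixth.

*Step 3: Localization.* By Step 2, $\nabla^2_\zeta\hat J\succeq\frac12I$ for $|\alpha|,|\zeta|,|\xi|\le c_0$, with $c_0$ independent of $\lambda$. Define local plans $\zeta^0,\dots,\zeta^{N-1}$ recursively. The plan $\zeta^k$ minimizes
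$$
\hat J(\alpha,\cdot,(\xi_0,\dots,\xi_{k-1},0,\dots,0))
$$
over $|\zeta|\le c_0$, with the blocks before time $k$ fixed to those of $\zeta^{k-1}$. By the implicit function theorem, there is a uniform $c_1>0$ such that, for $|\alpha|,|\xi|\le c_1$, these plans are interior and uniformly bounded in $C^4$ as functions of $(\alpha,\xi)$.

Let $u\in\{u^0,u^\sigma\}$ satisfy $|u-\bar u|\le c_2\lambda$. Let $(u,z)$ be a nominally optimal completion of $u$, or one of the sequences in Lemma 2. By Lemma 1(a),
$$
\varphi(z-\bar z)\le G(\bar u,z)\le C(K^{-2}+c_2^2)\lambda^2 .
$$
For small $c_2$ and large $K$, (9) gives $|\zeta|<c_0$, and also $|\alpha|,|sw|\le c_1$. Hence the global CEC plans coincide with the local plans, and the optimal policy stays in the region of strong convexity.

*Step 4: Proof of (7).* Take $\bar u=u^\sigma$ and $\alpha=0$. Put $\zeta^{\rm c}(\xi)=\zeta^{N-1}(0,\xi)$ and $r_k(\xi)=\nabla_{\zeta_k}\hat J(0,\zeta^{\rm c}(\xi),\xi)$. If $\xi_k=\dots=\xi_{N-1}=0$, the plan made at time $k$ is never revised, so $r_k=0$. Taylor's theorem and the zero mean of the noise give
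$$
\big|\mathbb E[r_k(sw)\mid w_0,\dots,w_{k-1}]\big|\le Cs^2 .
$$
Let $\zeta^\star$ be the rescaled tail of the optimal policy. Block $k$ of $\zeta^\star-\zeta^{\rm c}$ depends only on $w_0,\dots,w_{k-1}$. Strong convexity therefore yields
$$
\mathbb E\big[\hat J(0,\zeta^\star,sw)-\hat J(0,\zeta^{\rm c},sw)\big]\ge\mathbb E\big[\tfrac14|\zeta^\star-\zeta^{\rm c}|^2-Cs^2|\zeta^\star-\zeta^{\rm c}|\big]\ge-Cs^4 .
$$
Since $\lambda^2s^4=g^2$, this is (7).

*Step 5: Proof of (8).* Let $h=Q^{\rm cec}_\sigma-Q$ and $\Psi(\alpha,\xi)=\hat J(\alpha,\zeta^{N-1}(\alpha,\xi),\xi)$. For $u$ as in Step 3,
$$
h(u)=\lambda^2\big(\mathbb E\Psi(\alpha,sw)-\Psi(\alpha,0)\big).
$$
The right-hand side and its gradient in $\alpha$ are bounded by $C\lambda^2s^2=Cg\lambda$. It follows that
$$
|h(u^0)-h(u^\sigma)|\le Cg|u^0-u^\sigma| .
$$
Indeed, if $|u^0-u^\sigma|\le c_2\lambda$, we use the gradient bound. Otherwise we take each of the two controls as $\bar u$ and use $|h(\bar u)|\le Cg\lambda$. Finally, (7) gives $\Delta V_\sigma\le h(u^0)-h(u^\sigma)-G_0(u^\sigma)+Cg^2$, which proves (8). ∎

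We control the distance $|u^0-u^\sigma|$ by
$$
D_g(x)=\max\{|v-v'|:\ v,v'\in U^N,\ \ G(v),G(v')\le g|v-v'|\}.
$$

**Lemma 4.** *Let Assumptions 1 to 3 hold. Suppose that, for some constant $A$,*
$$
G(u,z),G(u,z')\le\eta\le1\quad\Longrightarrow\quad|z-z'|\le A\sqrt{\eta+\sigma}. \tag{10}
$$
*Then*
$$
Q^{\rm cec}_\sigma(u^\sigma)-Q_\sigma^\star(u^\sigma)\le C\sigma^4,\qquad\Delta V_\sigma\le C\sigma^2(\sigma^2+D_{C\sigma^2}),
$$
*where $C$ and the admissible range of $\sigma$ also depend on $A$.*

*Proof.* By (10), $\rho\le C\sqrt\sigma\le\sigma^{1/3}$. For $u\in\{u^0,u^\sigma\}$ we have $G_0(u)\le C\sigma$, so $\operatorname{diam}Z_u(\lambda^2)\le A\sqrt{\lambda^2+C\sigma}$. Thus Lemma 3 applies with a small fixed $\lambda$, and (7) is the first claim.

If $|u^0-u^\sigma|>g$, then (8) gives $G_0(u^\sigma)\le2Cg|u^0-u^\sigma|$. Completing both controls by nominally optimal tails shows that $|u^0-u^\sigma|\le D_{2Cg}$. The second claim now follows from (8). ∎

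### B. Bounds for every problem

The next lemma uses semiconcavity of the value function [13], in the spirit of the $L^1$ estimates in [9].

**Lemma 5.** *Let Assumptions 1 and 3 hold. As $g\to0$, we have $\int_XD_g\,dx\le Cg$, and $D_g(x)=O(g)$ for almost every $x$.*

*Proof.* On $X_0$, the function $V$ is a minimum of functions with uniformly bounded Hessians. So $W(x)=C|x|^2-V(x)$ is convex and Lipschitz. Write $S_e(x)=W(x+e)+W(x-e)-2W(x)$.

Let $v,v'$ attain $D=D_g(x)$. By Lemma 1, $D\le C|p_0-p_0'|+C\sqrt{gD}$. Hence either $D\le Cg$ or $|p_0-p'_0|\ge cD$. In the second case, use $v$ at $x+e$ and $v'$ at $x-e$ to get
$$
V(x+e)+V(x-e)-2V(x)\le2gD+(p_0-p_0')^\top e+C|e|^2 .
$$
Choosing $e$ of length $3g/c$ in the direction of $p_0'-p_0$ gives $gD\le S_e(x)+Cg^2$.

As a function of $e$, the quantity $S_e(x)$ is convex, even and nonnegative. Our $e$ lies in the convex hull of the points $\pm\ell\mathbf e_i$, where $\ell=3ng/c$. So in both cases
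$$
gD_g(x)\le Cg^2+\sum_{i=1}^nS_{\ell\mathbf e_i}(x).
$$
The integral of $S_{\ell\mathbf e_i}$ along the $i$-th coordinate reduces to boundary terms of size $O(\ell^2)$, because $W$ is Lipschitz. This proves the first claim. Convex functions of one variable are twice differentiable almost everywhere, which gives the second claim by Fubini's theorem. ∎

**Theorem 1.** *Let Assumptions 1 to 3 hold. Then:*

*(a) $\sup_X\Delta V_\sigma=O(\sigma)$ and $\overline{\Delta V}_\sigma=O(\sigma^2)$.*

*(b) $\Delta V_\sigma(x)=O(\sigma^4)$ for almost every $x\in X$, with a constant depending on $x$.*

*(c) If $\partial_uf_0(x,u,0)$ has rank $n$ everywhere, then $\overline{\Delta V}_\sigma=O(\sigma^4)$.*

*Proof.* Part (a) follows from (4), the inequalities $\rho\le D_{K_0\sigma}\le C$, and Lemma 5.

For (b), take $x$ with $D_g(x)=O(g)$ and a minimizer $v^0$ of $F$. Every $v\ne v^0$ in $U^N$ satisfies $|v-v^0|\le D_g$ for all $g>G(v)/|v-v^0|$. Since $D_g$ is also bounded, we obtain $|v-v^0|^2\le C_xG(v)$. This implies (10), and Lemma 4 gives the claim.

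For (c), two sequences with the same first control satisfy
$$
\nabla_uF(u,z)-\nabla_uF(u,z')=\partial_uf_0(x,u,0)^\top(p_1-p_1'). \tag{11}
$$
If both gaps are at most $\eta$, Lemma 1(a) and the rank condition give $|p_1-p_1'|\le C\sqrt\eta$. By Lemma 1(b), condition (10) holds uniformly in $x$. Now apply Lemmata 4 and 5. ∎

The same argument shows for how long the uncertainty has to be taken into account.

**Theorem 2.** *Let Assumptions 1 to 3 hold, and let $1\le\nu<N$. Suppose that the Jacobian of the nominal state $x_\nu$ with respect to $(u_0,\dots,u_{\nu-1})$ has rank $n$ everywhere. Then following the optimal policy for $k<\nu$ and CEC afterwards has suboptimality $O(\sigma^4)$, uniformly on $X$.*

*Proof.* Fix a history of the optimal policy up to the state $x_{\nu-1}$, and consider the subproblem starting there. By Lemma 2, the past controls have a completion with gap at most $C\sigma$ in the original problem. Also, $x_{\nu-1}$ is within $C\sigma$ of its nominal counterpart. So a sequence with gap at most $\eta$ in the subproblem, preceded by the past controls, has gap at most $\eta+C\sigma$ in the original problem.

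Take two such sequences that also share $u_{\nu-1}$. Their gradients with respect to the first $\nu$ controls differ by the transposed Jacobian applied to $p_\nu-p_\nu'$. Lemma 1 and the rank condition give (10) for the subproblem, with a uniform $A$. By Lemma 4, switching to CEC at time $\nu$ costs at most $C\sigma^4$ for every history. ∎

The same bound then holds for $\nu$-step rollout [14], meaning the policy that optimizes the first $\nu$ feedback laws against a continuation by CEC.

### C. The mean order for almost every problem

Without full actuation, (11) can vanish although $p_1\ne p_1'$. To show that this is rare, we embed the problem in the family
$$
f_0^\theta=f_0+b+Bu,\qquad L_0^\theta=L_0+a_0^\top u+t|u|^2,\qquad L_k^\theta=L_k+a_k^\top u+\tau|u|^2\quad(k\ge1). \tag{12}
$$
All other data are unchanged. The parameter $\theta=(a_0,\dots,a_{N-1},t,\tau,b,B)$ is uniformly distributed on a small cube $\Theta$ around the origin and is known to both controllers. The tie-breaking rule is Borel in $\theta$ as well. This notion of genericity follows the idea of prevalence [15].

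We first choose $\Theta$ so that coercivity holds uniformly, and fix the compact sets accordingly. We then shrink $\Theta$ so that (1) holds uniformly on these sets. The constants in Lemmata 1 to 3 are then uniform in $\theta$.

The next two lemmata use counting arguments of Kac–Rice type [16].

**Lemma 6.** *Let $\Phi\colon\mathbb R^d\to\mathbb R$ be smooth. Consider those $(a,\tau)$ in a fixed bounded set for which the $\eta$-optimal set of $\Phi(z)+a^\top z+\tau|z|^2$ lies in a fixed ball and has diameter in $[r,2r]$. They have measure at most $C(\eta^2/r^4+\eta)$.*

*Proof.* For such $(a,\tau)$ there is a minimizer $\bar z$, and $a=-\nabla\Phi(\bar z)-2\tau\bar z$. The function
$$
\varphi_\tau(e)=\Phi(\bar z+e)-\Phi(\bar z)-\nabla\Phi(\bar z)^\top e+\tau|e|^2
$$
is nonnegative, and it is at most $\eta$ at some $e$ with $r/2\le|e|\le2r$. Let $S$ be the bounded set of pairs $(\bar z,\tau)$ with these two properties.

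Fix $\bar z$, and let $\tau'<\tau$ both be admissible. At the point $e$ belonging to $\tau$, we have $(\tau-\tau')|e|^2=\varphi_\tau(e)-\varphi_{\tau'}(e)\le\eta$. Hence $\operatorname{vol}S\le C\eta/r^2$.

The map $(\bar z,\tau)\mapsto(a,\tau)$ has Jacobian determinant $\pm\det H$, where $H=\nabla^2\varphi_\tau(0)\succeq0$. By (3), $|e|_H^2\le4\eta+Cr^4$. The smallest eigenvalue of $H$, and hence $\det H$, is therefore at most $C(\eta/r^2+r^2)$. The area formula concludes the proof. ∎

**Lemma 7.** *Let Assumptions 1 and 3 hold, and fix $x\in X$ and $c_*>0$. Let $0<\eta\le\eta'$ with $\eta'$ sufficiently small, let $r^4\ge c_*\eta'$, and let $\delta\ge0$. Denote by $\mathcal E(\eta,\delta;\eta',r)$ the event that there are $u,u'$ with*
$$
G_0(u),G_0(u')\le\eta,\qquad|u-u'|\ge\delta,\qquad\operatorname{diam}Z_u(\eta')\ge r .
$$
*Then, with the minimum read as $1$ for $\delta=0$,*
$$
\mathbb P_\theta\big(\mathcal E(\eta,\delta;\eta',r)\big)\le C\min\{1,\eta/\delta^2\}\;\eta'\,(\sqrt{\eta'}/r)^m .
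$$

*Proof.* *Step 1: Fixing the first control.* Suppose that $\mathcal E$ occurs. By Lemma 1(a), every $\bar u$ within $\sqrt\eta$ of $u$ lies in $U$ and satisfies two conditions:

- $\mathcal A(\bar u)$: We have $G_0(\bar u)\le C\eta$. If $\delta\ge2\sqrt\eta$, there is also a $u'$ with $G_0(u')\le\eta$ and $|u'-\bar u|\ge\delta/2$.
- $\mathcal T(\bar u)$: The set $Z=Z_{\bar u}(C\eta')$ lies in $U^{N-1}$ and has diameter at least $r$. The set $\{\nabla F(\bar u,z):z\in Z\}$ has diameter at most $C\sqrt{\eta'}$.

By Fubini's theorem,
$$
\mathbb P_\theta(\mathcal E)\le C\eta^{-m/2}\int_U\mathbb P_\theta\big(\mathcal A(\bar u)\cap\mathcal T(\bar u)\big)\,d\bar u. \tag{13}
$$
The event $\mathcal T(\bar u)$ does not depend on $(a_0,t)$, since these parameters only add a function of $u$ to $F$.

*Step 2: The event $\mathcal A$.* Fix $\bar u$ and all parameters except $(a_0,t)$. The substitution $\tilde a=a_0+2t\bar u$ preserves volume. Up to a constant, the perturbation of $L_0$ becomes $\tilde a^\top(u-\bar u)+t|u-\bar u|^2$.

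Apply Lemma 1(a) at $(\bar u,\bar z)$, where $\bar z$ is a fixed optimal tail. It confines $\tilde a$ to a ball of radius $C\sqrt\eta$ that does not depend on $t$.

Now let $\delta\ge2\sqrt\eta$, fix $\tilde a$, and suppose that $\mathcal A(\bar u)$ holds for two values $t'<t$. Take the point $u'$ belonging to $t$. The difference $Q(u')-Q(\bar u)$ is at most $\eta$ for $t$ and at least $-C\eta$ for $t'$. So $(t-t')\delta^2/4\le C\eta$. The conditional probability of $\mathcal A(\bar u)$ is therefore at most $C\eta^{m/2}\min\{1,\eta/\delta^2\}$.

*Step 3: The event $\mathcal T$.* The substitution $\tilde b=b+B\bar u$ also preserves volume. The tail problem at $\bar u$ then depends on $(\tilde b,a_1,\dots,a_{N-1},\tau)$ but not on $B$. Let $r_j=2^jr$ for $j\ge0$. By Lemma 6 and $r_j^4\ge c_*\eta'$, the tail parameters for which $Z\subset U^{N-1}$ and $\operatorname{diam}Z\in[r_j,2r_j]$ have measure at most $C\eta'$.

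Fix such parameters and choose $z,z'\in Z$ with $|z-z'|\ge r_j$. Their costates $p_1,p_1'$ do not depend on $B$. If $\mathcal T(\bar u)$ holds for some $B$, then Lemma 1(b) gives $|p_1-p_1'|\ge cr_j$, because $\sqrt{\eta'}/r_j\le C\eta'^{1/4}$ is small. By (11), the event $\mathcal T(\bar u)$ also requires
$$
\big|(\partial_uf_0(x,\bar u,0)+B)^\top(p_1-p_1')\big|\le C\sqrt{\eta'} .
$$
This confines each of the $m$ columns of $B$ to a slab of width $C\sqrt{\eta'}/r_j$. Hence
$$
\mathbb P_\theta(\mathcal T(\bar u))\le C\sum_{j\ge0}\eta'(\sqrt{\eta'}/r_j)^m\le C\eta'(\sqrt{\eta'}/r)^m .
$$
Inserting Steps 2 and 3 into (13) proves the lemma. ∎

We can now prove the main result. Define
$$
\varepsilon_m(\sigma)=\begin{cases}\sigma^{2+m/2},&m\le3,\\ \sigma^4\log^2(1/\sigma),&m=4,\\ \sigma^4,&m\ge5.\end{cases}
$$

**Theorem 3.** *Let Assumptions 1 to 3 hold, and consider the family (12) on a sufficiently small cube $\Theta$. Then*
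$$
\sup_{x\in X}\mathbb E_\theta\,\Delta V^\theta_\sigma(x)\le C\varepsilon_m(\sigma). \tag{14}
$$
*Moreover, for almost every $\theta\in\Theta$,*
$$
\overline{\Delta V}{}^{\,\theta}_\sigma=O\big(\varepsilon_m(\sigma)\log^2(1/\sigma)\big). \tag{15}
$$

*Proof.* Fix $x$. Let $\lambda_j=2^jK\sigma^{2/3}$ for $j=0,\dots,j_*$, where $\bar\lambda/2<\lambda_{j_*}\le\bar\lambda$. We use Lemma 7 with $c_*=\min\{\gamma^4,1/(2K_0)\}$, and decrease $\bar\lambda$ if necessary so that it applies to all $\eta'\le4\bar\lambda^2$. There are three cases.

*Case 1: $\rho>\sigma^{1/3}$.* Then $\rho\in(r,2r]$ for some $r=2^i\sigma^{1/3}\le C$ with $i\ge0$. By (4), $\Delta V_\sigma\le C\sigma r$. The event $\mathcal E(\eta,0;\eta,r)$ occurs with $\eta=2K_0\sigma r$. By Lemma 7, this case contributes at most
$$
C\sum_r(\sigma r)^2(\sigma/r)^{m/2}=C\sigma^{2+m/2}\sum_rr^{2-m/2}
$$
to the expectation. This is $O(\sigma^{2+m/2})$ for $m\le3$, $O(\sigma^4\log(1/\sigma))$ for $m=4$, and $O(\sigma^{(8+m)/3})$ for $m\ge5$.

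In the remaining cases $\rho\le\sigma^{1/3}$. By Lemma 2 and the choice of $K$, both $u^0$ and $u^\sigma$ then have gap at most $\lambda_0^2$.

*Case 2: One of $u^0,u^\sigma$ is not $\lambda_0$-regular.* Then $\Delta V_\sigma\le C\sigma^{4/3}$ by (4), and $\mathcal E(\lambda_0^2,0;\lambda_0^2,\gamma\sqrt{\lambda_0})$ occurs. The contribution is at most
$$
C\sigma^{4/3}\lambda_0^{2+m/2}\le C\sigma^{(8+m)/3}.
$$

*Case 3: Both are $\lambda_0$-regular.* Let $\lambda$ be the largest $\lambda_j$ at which both are regular, and put $g=\sigma^2/\lambda^2$. Choose $d=2^ig$, $i\ge0$, such that
$$
d\le g+|u^0-u^\sigma|<2d .
$$
By (8), $\Delta V_\sigma\le Cgd$, and both controls have gap at most $\eta=\min\{Cgd,\lambda^2\}$. Their distance is at least $\delta$, where $\delta=d/2$ for $i\ge1$ and $\delta=0$ for $i=0$. We bound the probability of the pair $(\lambda,d)$ in two ways.

First, for $i\ge1$ the $\eta$-optimal set of $F$ has diameter at least $d/2$. Apply Lemma 6 to the whole sequence $v$, with $t-\tau$, $b$ and $B$ held fixed, and sum over dyadic diameters. This gives the bound
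$$
C\big(g^2/d^2+gd\,(1+|\log d|)\big)\le C\,\frac gd\Big(\frac gd+d\Big). \tag{16}
$$
For $i=0$ this bound holds trivially.

Second, if $\lambda<\lambda_{j_*}$, one of the two controls is not $2\lambda$-regular. Then $\mathcal E(\eta,\delta;4\lambda^2,\gamma\sqrt{2\lambda})$ occurs, and Lemma 7 gives the bound
$$
C\,\frac gd\,\lambda^{2+m/2}. \tag{17}
$$
For $\lambda=\lambda_{j_*}$, the bound (17) follows from (16), since $g\le d\le C$.

Case 3 therefore contributes at most
$$
C\sum_\lambda\frac{\sigma^4}{\lambda^4}\sum_d\min\Big\{\lambda^{2+m/2},\ \frac gd+d\Big\}. \tag{18}
$$
Each sum has $O(\log(1/\sigma))$ terms. Using the first entry of the minimum, (18) is $O(\sigma^{(8+m)/3}\log(1/\sigma))$ for $m\le3$ and $O(\sigma^4\log^2(1/\sigma))$ for $m=4$.

For $m\ge5$, we bound the minimum by $\lambda^{0.9(2+m/2)}(g/d+d)^{0.1}$. The dyadic sum of $(g/d+d)^{0.1}$ over $g\le d\le C$ is bounded. Since $0.9(2+m/2)>4$, the expression (18) is $O(\sigma^4)$.

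Finally, $(8+m)/3$ exceeds $2+m/2$ for $m\le3$ and is at least $4$ for $m\ge4$. Adding the three cases proves (14).

*Proof of (15).* We have bounded $\Delta V^\theta_\sigma(x)$ by a weighted sum $Y_\sigma(x,\theta)$ of indicators of Borel events, with $\mathbb E_\theta Y_\sigma\le C\varepsilon_m(\sigma)$. These events involve only the nominal problem. Lemmata 2 and 3 use only independence, zero mean and a bound on the support of the noise. They therefore apply, with the same constants, to the noise $(\sigma'/\sigma)w_k$ for any $\sigma'\le\sigma$. Hence $\Delta V^\theta_{\sigma'}\le Y_\sigma$ for all $\sigma'\le\sigma$.

The series
$$
\sum_j\frac1{j^2\varepsilon_m(2^{-j})}\int_XY_{2^{-j}}(x,\theta)\,dx,
$$
taken over all large $j$, has finite expectation. Its terms are thus bounded for almost every $\theta$, which proves (15). ∎

## IV. Analytical illustration and sharpness

We call an interior point $x^\circ$ of $X$ a **fork** if the following hold at $x^\circ$:

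- The function $F$ has exactly two minimizers $v^a,v^b$, both with positive definite Hessian.
- They have the same first control $u^\circ$ and different second controls.
- The vector $\chi=\nabla_{\omega_0}J(v^a,0)-\nabla_{\omega_0}J(v^b,0)$ is nonzero.

For $x$ near $x^\circ$, the two minimizers continue to smooth local minimizers, with values $V^a(x),V^b(x)$ and first controls $u^a(x),u^b(x)$. The fork is **transversal** if the Jacobian of $\Gamma=(V^b-V^a,\,u^a-u^b)$ at $x^\circ$ has rank $1+m$.

**Lemma 8.** *Let Assumptions 1 and 2 hold, and let $x^\circ$ be a fork. There are $\kappa,c>0$ and a neighborhood of $x^\circ$ in which $\Delta V_\sigma(x)\ge c\sigma$ whenever*
$$
0<V^b-V^a<\kappa\sigma,\qquad\kappa\sigma/2\le|u^a-u^b|^2\le\kappa\sigma. \tag{19}
$$

*Proof.* Under (19), CEC applies $u^a$. Near $f_0(x^\circ,u^\circ,0)$, the nominal value at time $1$ is the minimum of two smooth branches $V_1^a,V_1^b$.

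In the subproblem starting at time $1$, two sequences with gap $O(\sigma)$ and the same first control lie near the same branch. Quadratic growth on that branch gives $\rho=O(\sigma)$, with $\rho=0$ if no tail remains. By (4), the optimal and the CEC cost-to-go both equal $V_1+O(\sigma^2)$. So, for $u$ near $u^\circ$, both $Q_\sigma^\star(u)$ and $Q_\sigma^{\rm cec}(u)$ equal
$$
\mathbb E\min\{q^a(u,\sigma w_0),\,q^b(u,\sigma w_0)\}+O(\sigma^2),
$$
where $q^i(u,\omega_0)=L_0(x,u)+V_1^i(f_0(x,u,\omega_0))$. Each $q^i(\cdot,0)$ is strongly convex near $u^\circ$ and has minimum $V^i$ at $u^i$.

The variable $\chi^\top w_0$ has zero mean and positive variance. It therefore exceeds some $c_4>0$ with probability $\pi_0>0$. On this event, and in a small enough neighborhood of $x^\circ$, the envelope theorem and (19) give
$$
q^a(u^a,\sigma w_0)-q^b(u^a,\sigma w_0)\ge c_4\sigma/2-C\kappa\sigma .
$$
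For small $\kappa$ this is positive. So at $u^a$, branch $b$ attains the minimum with probability at least $\pi_0$.

Put $e=u^b-u^a$. Replace $u^a$ by $u^a+\epsilon e$ with $0<\epsilon<1$, and keep the choice of branch for each $w_0$. On branch $a$, the cost rises by at most $C\epsilon^2|e|^2+C\sigma|e|$. On branch $b$, it falls by at least $c\epsilon|e|^2-C\sigma|e|$. Thus
$$
\Delta V_\sigma\ge(c\pi_0\epsilon-C\epsilon^2)|e|^2-C\sigma|e|-C\sigma^2 .
$$
Choosing a small fixed $\epsilon$ and using (19) proves the claim. ∎

For an example, let $x=(y,q)\in\mathbb R\times\mathbb R^m$, let the noise be scalar, and let $X$ contain the origin in its interior. For an integer $j\ge1$, put $\psi(q)=(q_1^j,\dots,q_m^j)$ and
$$
y^+=y+\psi(q)^\top u+\sigma w,\qquad q^+=q+\mathbf e_1,\qquad L=\tfrac12|u|^2,\qquad E=\tfrac14(y^2-2)^2. \tag{20}
$$
This problem is time-invariant and polynomial, and it satisfies Assumption 1. From
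$$
\nabla_y\mathcal H=p_y,\qquad\nabla_u\mathcal H=u+p_y\psi(q),\qquad\nabla_q\mathcal H=p_q+p_y\nabla\psi(q)u
$$
we can recover $p_y$, $u$ and $p_q$ in turn. So Assumption 3 holds as well.

**Theorem 4.** *Let $m\ge1$ and $N\ge2$, and let Assumption 2 hold.*

*(a) Problem (20) with $j=1$ satisfies*
$$
\sup_X\Delta V_\sigma\ge c\sigma,\qquad\overline{\Delta V}_\sigma\ge c\,\sigma^{\min\{4,\,2+m/2\}} .
$$
*Among the problems that satisfy Assumption 1 with fixed constants, the same bounds hold throughout a neighborhood of (20) in the topology of $C^\infty$ convergence on compact sets.*

*(b) For every $j\ge1$, problem (20) satisfies $\overline{\Delta V}_\sigma\ge c\,\sigma^{2+m/(2j)}$. Hence the exponent $2$ in Theorem 1(a) cannot be increased for any $m$.*

*Proof.* Put $\beta_k=\sum_{i=k}^{N-1}|\psi(q+i\mathbf e_1)|^2$. The cheapest nominal controls that reach $y_N=Y$ are $u_k=\psi(q+k\mathbf e_1)(Y-y)/\beta_0$. Their total cost is
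$$
\frac{(Y-y)^2}{2\beta_0}+E(Y).
$$
At $x=0$ we have $\beta_0\ge1$, and the minimizers are $Y=\pm Y^\circ$ with $Y^\circ=(2-1/\beta_0)^{1/2}\ge1$. Let branch $a$ be the positive one.

Both minimizers have $u_0=0$, and their second controls differ. Their Hessians are positive definite because $E''(\pm Y^\circ)>0$. Also $\chi=2E'(Y^\circ)=-2Y^\circ/\beta_0\neq0$. So the origin is a fork. By symmetry, $V^a=V^b$ on $\{y=0\}$. As $x\to0$,
$$
V^b-V^a=(|\chi|+o(1))\,y,\qquad u^a-u^b=(|\chi|+o(1))\,\psi(q).
$$
The set (19) thus has volume at least $c\sigma^{1+m/(2j)}$, and Lemma 8 proves (b).

For $j=1$, the Jacobian of $\Gamma$ at the origin is $|\chi|I$, so the fork is transversal. Under a small perturbation of the data, both branches persist and $\Gamma$ retains a nearby zero with invertible Jacobian. By uniform coercivity, no other global minimizer appears there. The perturbed problem therefore has a transversal fork. Its set (19) has volume at least $c\sigma^{1+m/2}$. Lemma 8 gives $\sup_X\Delta V_\sigma\ge c\sigma$ and $\overline{\Delta V}_\sigma\ge c\sigma^{2+m/2}$.

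It remains to prove $\overline{\Delta V}_\sigma\ge c\sigma^4$. In (20), fix a small $x$ with $y>0$ and $q\ne0$. The nominal minimizer is unique and nondegenerate, so $Q_\sigma^{\rm cec}(u)$ is smooth in $(u,\sigma)$ near $(u^0,0)$. Telescoping the nominal DP equation along the closed loop gives $Q^{\rm cec}_\sigma=Q+\sigma^2h_2+O(\sigma^3)$ in $C^1$, where
$$
h_2(u)=\frac12\sum_{k=1}^N\partial_y^2V_k=\frac12\sum_{k=1}^N\frac{E''(Y)}{1+\beta_kE''(Y)} .
$$
Here $Y$ solves $Y+\beta_1E'(Y)=y+q^\top u$ near $Y^\circ$. Each summand has a positive derivative in $Y$, and $\nabla_uY$ is a positive multiple of $q$. So $\nabla h_2(u^0)\ne0$.

A gradient step from $u^0$ therefore lowers $Q_\sigma^{\rm cec}$ by at least $c\sigma^4$, which gives $\Delta V_\sigma(x)\ge c\sigma^4$. Uniqueness, nondegeneracy and $\nabla h_2(u^0)\ne0$ persist for nearby states and nearby problems. Integrating over a neighborhood of $x$ completes the proof. ∎

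In particular, the family (12) around (20) with $j=1$ lies in this neighborhood when $\Theta$ is small. So the exponent in Theorem 3 is optimal for every $m$, and the bound (14) is attained up to a constant for every $m\ne4$.

## V. Conclusions

For smooth, coercive, unconstrained problems with bounded noise and a twist condition, nominal MPC remains fourth-order optimal at almost every initial state. On average over the initial states, the order that can be guaranteed for almost every problem is $\min\{4,2+m/2\}$, up to logarithmic factors. With at most three inputs, uncertainty-aware control can therefore gain more than fourth order on an open set of problems, even with small noise and no constraints. Under controllability in $\nu$ steps, all of this gain up to $O(\sigma^4)$ is available from the first $\nu$ controls.

The constants depend on the horizon, and the perturbations in Theorem 3 are time-varying. We have not determined whether time-invariant perturbations suffice, or whether the logarithmic factors are necessary.
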